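\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\nt}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mp}{\mathcal{M}_{\mathrm{piv}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\amin}{\mathop{\mathrm{arg\,min}}}

\title{\bf Pivotal versions of arbitrary estimators and the exact price of an unknown noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square root regularization removes the noise level $\sigma$ from norm-penalized least squares. We show that, for fixed designs, i.i.d.\ Gaussian errors and prediction loss, the same can be done without convexity, continuity or any condition on the design, and we determine the cost. Suppose that an estimator which is told the noise level has risk at most $x\tau^2$ at every level $\tau\ge\sigma$, with $x$ bounded away from one. We construct an estimator that uses neither $\sigma$ nor $x$ and has risk at most $(1+o(1))\sigma^2x/(1-x)+O(\sigma^2\log^7n/n)$. The factor $1/(1-x)$ cannot be improved in general. More precisely, a continuous function of $x$ can be guaranteed asymptotically, for every input estimator, if and only if it lies above one of the curves $x+(x-m)^2/(1-x)$, $0\le m\le1$. We also prove that the ratio of the minimax risks with unknown and known noise level tends to one, uniformly over all nontrivial cones in $\R^n$. The construction is explicit, but it is not designed to be fast.
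\end{abstract}

\noindent\textit{Pivotal Estimation, Unknown Variance, Square Root Regularization, Oracle Inequality, Minimax Risk.}

\section{Introduction and Model}

Most regression methods have to be told how noisy the data are. We ask how much this information is worth in the model
\begin{equation}\label{model}
Y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad n\ge2,
\end{equation}
where $\mu\in\R^n$ and $\sigma>0$ are both \textbf{unknown}. In linear regression $\mu=X\beta^0$ for a fixed $n\times p$ matrix $X$. The loss is $\nn{\hat\mu-\mu}^2$, where $\nn{a}^2:=a^Ta/n$. Thus the raw data $Y$ have risk $\sigma^2$.

By an \emph{estimator} we mean a Borel map $F:\R^n\times(0,\infty)\to\R^n$, whose second argument is the noise level. The standard example is
\begin{equation}\label{pls}
F(y,\tau)=X\hat\beta,\qquad\hat\beta\in\amin_{\beta\in\R^p}\left\{\nn{y-X\beta}^2+2\tau\lambda\Omega(\beta)\right\}
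\end{equation}
for a norm $\Omega$. A \emph{pivotal} estimator is a function of $Y$ and of independent auxiliary randomness only.

The square root LASSO of \citet{bcw}, also studied by \citet{sz}, makes \eqref{pls} pivotal for the $\ell_1$-norm by minimizing $\nn{Y-X\beta}+\lambda\Omega(\beta)$. \citet{svdg} carried this device over to all weakly decomposable norms and proved sharp oracle inequalities, under a condition that limits $\Omega(\beta^0)/\nn{\epsilon}$. \citet{der} obtained optimal rates for the square root LASSO and SLOPE under restricted eigenvalue conditions. Least squares estimators can also be selected or mixed without $\sigma$ (\citet{bgh09}, \citet{gir}). \citet{bgh14} select among arbitrary estimators, but their bound has a constant factor and charges each estimator for its approximation by linear spaces. \citet{ver} showed that adaptation to both sparsity and variance fails in very high dimension. See \citet{ghv} for a survey.

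These results leave a general question open: which guarantees survive when $\sigma$ is withheld, and with which constants? Our answer is expressed by the functions
\begin{equation}\label{psi}
\Psi_m(x):=m^2+(1-m)^2\frac{x}{1-x}=x+\frac{(x-m)^2}{1-x},\qquad 0\le x<1 .
\end{equation}
Let $F$ have risk at most $x\tau^2$ at all noise levels $\tau\ge\sigma$, for the given $\mu$. For each $m\in[0,1]$ we construct a pivotal estimator whose risk is asymptotically at most $\sigma^2\Psi_m(x)$, for every $x<1$. The underlying bound is non-asymptotic (Theorem~\ref{main}). No better general guarantee exists (Theorems~\ref{lower} and~\ref{char}).

Two choices of $m$ stand out. The choice $m=0$ turns a risk bound $R$ into $R/(1-R/\sigma^2)$. It therefore preserves leading constants whenever $\log^7n/n\ll R/\sigma^2\ll1$. The choice $m=x$ loses nothing at one prescribed level $x$, even a level at which $\sigma$ cannot be estimated consistently. This leads to Theorem~\ref{cones}: over every cone, such as the sparse or the low rank signals under an arbitrary design, knowing $\sigma$ is asymptotically worthless for the minimax risk.

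Several ingredients have a history. The closest work is by \citet{unsure}. When the law of $Y$ is available, they show that the best denoiser with zero expected divergence has Bayes risk $R/(1-R/\sigma^2)$, where $R$ is the risk of the posterior mean. So this formula is not new. Our contribution is to attain it from one observation, at a fixed $\mu$ and for an arbitrary $F$, and to identify all optimal trade-offs among pivotal estimators. Divergence-free corrections go back to the nil-trace estimators of \citet{li}, and are used in message passing by \citet{oamp}. Probing an estimator with added noise is the idea behind Monte Carlo SURE (\citet{rbu}) and the coupled bootstrap (\citet{olt}). Those methods use $\sigma$, as do the oracle inequalities of \citet{bz} for Lipschitz estimators. \citet{kpcs} study Bayes denoisers that are blind to $\sigma$ under low intrinsic dimension, and \citet{shen} studies the associated problem of estimating $\sigma$.

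We use the following notation.
\begin{align*}
&\ip{a}{b}:=a^Tb/n,\quad\nt{a}^2:=a^Ta&&\text{for }a,b\in\R^n,\\
&\zeta&&\text{a generic }\mathcal N(0,I_n)\text{ vector},\\
&\mathcal R(F;\mu,\tau):=\E\nn{F(\mu+\tau\zeta,\tau)-\mu}^2&&\text{the risk at a known level }\tau,\\
&C&&\text{an absolute constant, which may change.}
\end{align*}
Section~\ref{s2} defines the estimator and Section~\ref{s3} proves the oracle inequality. Examples follow in Section~\ref{s4}, and the optimality results in Section~\ref{s5}.

\section{The Estimator and its Residual Direction}\label{s2}

The optimality conditions for square root regularization involve the residual only through its direction. We keep this feature, and find the length separately. Add a known noise vector $sZ$ to $Y$. A residual that points along the total noise $\epsilon+sZ$ must be correlated with $Z$. We therefore choose the residual direction that is most correlated with $Z$, and stretch it until it accounts for all of the added noise.

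Let $F_1,\dots,F_N$ be estimators; the case $N=1$ is already of interest. Fix $0<\delta\le1/2$ and put
\[
\Delta:=\sqrt{\frac{\log(nN)}{\delta^5n}},\qquad\G:=\{(1+1/n)^j:j\in\mathbb Z\},\qquad K:=\lceil n^{600/\delta}\rceil .
\]
Draw independent standard Gaussian vectors $Z,Z_1,\dots,Z_K$.

\medskip
\noindent\textbf{Step 1 (a crude scale).} For $y\in\R^n$ let
\[
q(y,s):=\max_{k\le N}\Prob\left(\nn{F_k(y+s\zeta,s)-y}^2\le(1-\delta/2)s^2\right).
\]
Put $\bar s:=\sup\{s\in\G:q(Y,s)<1/(2n)\}$ and $J:=[\bar s/n^3,n\bar s]$, with $\sup\varnothing=0$.

\medskip
\noindent\textbf{Step 2 (directions).} For $s\in\G\cap J$ with $s\le\bar s$ put $W_s:=Y+sZ$. Let $\mathcal U_s$ consist of the nonzero vectors among
\begin{equation}\label{dict}
W_s-F_k(W_s+tZ_i,\tau),\qquad k\le N,\quad i\le K,\quad t,\tau\in\G\cap J,
\end{equation}
each normalized to $\nn{u}=1$. Let $\hat u_s$ maximize $\ip{Z}{u}$ over $\mathcal U_s$, and let $T_s$ be the maximum.

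\medskip
\noindent\textbf{Step 3 (length).} Take the smallest such $s$ with $T_s\ge\delta/5$, and define
\[
\boxed{\hat\mu:=W_s-\frac{s}{T_s}\,\hat u_s,\qquad\hat\mu_m:=mY+(1-m)\hat\mu,\quad 0\le m\le1 .}
\]
We set $\hat\mu:=Y$ if no such $s$ exists, if $\bar s\in\{0,\infty\}$, or if $\Delta>c_0$. Here $c_0$ is a small absolute constant determined by the proofs.

\medskip
The first lemma is deterministic. It shows that Step 2 nearly minimizes the angle to the unobserved noise.

\begin{lemma}\label{geom}
Let $Z=a\xi+bV$ with $\xi\neq0$, $a,b>0$ and $a^2+b^2=1$. Let $\mathcal U$ be a finite set of vectors with $\nn{u}=1$. Write $\theta(u)\in[0,\pi]$ for the angle between $u$ and $\xi$, and $u^\perp$ for the component of $u$ orthogonal to $\xi$. Suppose that
\begin{equation}\label{good}
\big|\nn{\xi}-1\big|\le\gamma,\qquad|\ip{V}{v}|\le\gamma\nn{v}\quad\text{for all }v\in\{\xi\}\cup\{u^\perp:u\in\mathcal U\}.
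\end{equation}
Then $|\ip{Z}{u}-a\cos\theta(u)|\le3\gamma$ for all $u\in\mathcal U$. If moreover $a\ge4\gamma$ and $\hat u$ maximizes $\ip{Z}{u}$, then $\theta(\hat u)\le\theta(u)+4\gamma/a$ for every $u\in\mathcal U$ with $\theta(u)\le\pi/2$.
\end{lemma}

\begin{proof}
Put $A:=\ip{Z}{\xi}/\nn{\xi}$. By \eqref{good} we have $|A-a|\le2\gamma$ and
\[
|\ip{Z}{u}-A\cos\theta(u)|=b\,|\ip{V}{u^\perp}|\le\gamma\sin\theta(u).
\]
This gives the first claim. It also gives
\[
A\cos\theta(\hat u)+\gamma\sin\theta(\hat u)\ge A\cos\theta(u)-\gamma\sin\theta(u).
\]
If $a\ge4\gamma$, then $A\ge a/2$, so $\phi:=\arctan(\gamma/A)\le2\gamma/a\le1/2$. The last display says that $\cos(\theta(\hat u)-\phi)\ge\cos(\theta(u)+\phi)$. Hence $\theta(\hat u)\le\theta(u)+2\phi$.
\end{proof}

The second lemma takes the place of any regularity assumption on the $F_k$.

\begin{lemma}\label{boost}
Let $A\subset\R^n$ be a Borel set with $\Prob(\mu+\tau\zeta\in A)\ge1/n$. Let $W\sim\mathcal N(\mu,\omega^2I_n)$ be independent of $Z_1,\dots,Z_K$. Assume that $t_0^2:=\tau^2-\omega^2\ge\delta\omega^2/9$ and $t_0\le t\le(1+1/n)t_0$. Then, with probability at least $1-2n^{-15}$, we have $W+tZ_i\in A$ for some $i\le K$.
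\end{lemma}

\begin{proof}
Put $h(w):=\Prob(w+t_0\zeta\in A)$ and $B:=\{w:h(w)\ge1/(2n)\}$. Since $\E h(W)\ge1/n$, we have $\Prob(W\in B)\ge1/(2n)$. Let $\omega d$ be the Euclidean distance from $W$ to $B$. Then $d$ is a 1-Lipschitz function of a standard Gaussian vector, so each of its tails at distance $y$ from the mean has probability at most $e^{-y^2/2}$ (\citet{blm}, Theorem 5.6). The lower tail gives $\E d\le\sqrt{2\log(2n)}$. The upper tail then gives $d<8\sqrt{\log n}$ with probability at least $1-n^{-15}$.

On this event choose $w\in B$ with $\nt{W-w}\le8\omega\sqrt{\log n}$. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, yields
\[
\frac1{4n^2}\le h(w)^2\le h(W)\exp\left(\nt{W-w}^2/t_0^2\right)\le h(W)\,n^{576/\delta}.
\]
The density of $t\zeta$ is at least $(t_0/t)^n\ge1/e$ times that of $t_0\zeta$. So, given $W$, each $W+tZ_i$ lies in $A$ with probability at least $n^{-580/\delta}$. All $K$ trials fail with probability at most $\exp(-n^{20/\delta})\le n^{-15}$.
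\end{proof}

\section{Oracle Inequalities for the Pivotal Estimators}\label{s3}

We measure the given estimators in a weak sense, which covers both bounds in expectation and bounds in probability.

\begin{definition}[Accuracy]
The accuracy $\rho(\tau)$ of $F_1,\dots,F_N$ at the mean $\mu$ is the smallest $r\ge0$ such that
\[
\max_{k\le N}\Prob\left(\nn{F_k(\mu+\tau\zeta,\tau)-\mu}\le r\right)\ge1/n .
\]
\end{definition}
By Markov's inequality,
\begin{equation}\label{markov}
\rho(\tau)^2\le\frac n{n-1}\min_{k\le N}\mathcal R(F_k;\mu,\tau).
\end{equation}

\noindent\textbf{Assumption I (improvement on the raw data):}
\[
\rho(\tau)^2\le(1-\delta)\tau^2\qquad\text{for all }\tau\ge\sigma .
\]
A condition at the single level $\sigma$ would not do, because an arbitrary estimator could read $\mu$ from the digits of $\sigma$. For the estimators \eqref{pls} one level is enough, see Lemma~\ref{mono}. The oracle bound itself involves only levels close to $\sigma$, through
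\[
x:=\sigma^{-2}\sup\left\{\rho(\tau)^2:\sigma^2\le\tau^2\le(1+\delta)\sigma^2\right\}.
\]
Under Assumption I we have $x\le1-\delta^2$.

We will use the following bounds from \citet{lm}, valid for $0<y\le1$:
\begin{equation}\label{chi}
\Prob\left(\nn{\zeta}^2\le1-y\right)\le e^{-ny^2/4},\qquad\Prob\left(\big|\nn{\zeta}-1\big|>y\right)\le2e^{-ny^2/4}.
\end{equation}
If $\Delta\le c_0$, then $n\delta^5\ge\log(nN)/c_0^2$. By the choice of $c_0$, the product $n\delta$ is then as large as we wish. In this case we can fix $s_0,\tau_0\in\G$ with
\[
\frac\delta9\le\frac{s_0^2}{\sigma^2}\le\frac\delta8,\qquad1+\frac\delta4\le\frac{\tau_0^2}{\sigma^2}\le1+\frac\delta2,\qquad s_0\ge\frac{2\sigma}n .
\]
The next lemma shows that Step 1 locates $\sigma$ within a polynomial factor, however large $\mu$ is.

\begin{lemma}\label{scale}
Suppose that Assumption I holds and $\Delta\le c_0$. Then always $\bar s\le\max(\sigma,n^2\nn{\epsilon})$, and $\bar s\ge s_0$ with probability at least $1-n^{-13}$.
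\end{lemma}

\begin{proof}
Fix $Y$, and let $s\ge\max(\sigma,n^2\nn{\epsilon})$. The total variation distance between $\mathcal N(Y,s^2I_n)$ and $\mathcal N(\mu,s^2I_n)$ is at most $\nt{\epsilon}/(2s)\le1/(2n)$. By Assumption I there is thus a $k$ such that, with probability at least $1/(2n)$ over $\zeta$,
\[
\nn{F_k(Y+s\zeta,s)-Y}\le\left(\sqrt{1-\delta}+n^{-2}\right)s\le\sqrt{1-\delta/2}\;s .
\]
So $q(Y,s)\ge1/(2n)$, which proves the upper bound.

Given $Y+s_0\zeta$, the vector $Y$ is Gaussian with covariance $s_0^2(1+s_0^2/\sigma^2)^{-1}I_n$. Among balls of a given radius, the one centred at the mean has the largest Gaussian measure. Since $(1-\delta/2)(1+\delta/8)\le1-3\delta/8$, we get
\[
\E q(Y,s_0)\le N\Prob\left(\nn{\zeta}^2\le1-3\delta/8\right)\le Ne^{-n\delta^2/29}.
\]
Hence $\Prob(q(Y,s_0)\ge1/(2n))\le2nNe^{-n\delta^2/29}\le n^{-13}$.
\end{proof}

We can now state the main theorem. It says that the error of $\hat\mu$ is nearly orthogonal to the noise, and bounds its length.

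\begin{theorem}\label{main}
Let $F_1,\dots,F_N$ be arbitrary estimators, let $0<\delta\le1/2$, and suppose that $(\mu,\sigma)$ satisfies Assumption I. On an event $\mathcal E$ of probability at least $1-n^{-12}$ there is a random number $0\le H\le\sigma\sqrt{x/(1-x)}$ such that
\begin{equation}\label{pyth}
\left|\,\nn{c_1\epsilon+c_2(\hat\mu-\mu)}-\sqrt{c_1^2\sigma^2+c_2^2H^2}\,\right|\le C\sigma\Delta\qquad\text{for all }c_1,c_2\in[-1,1].
\end{equation}
In particular, on $\mathcal E$ and for all $m\in[0,1]$,
\begin{equation}\label{oracle}
\nn{\hat\mu_m-\mu}\le\sigma\sqrt{\Psi_m(x)}+C\sigma\sqrt{\frac{\log(nN)}{\delta^5n}} .
\end{equation}
For each fixed $m$, the right-hand side of \eqref{oracle} also bounds $(\E\nn{\hat\mu_m-\mu}^2)^{1/2}$.
\end{theorem}

\begin{proof}
Inequality \eqref{oracle} follows from \eqref{pyth} with $(c_1,c_2)=(m,1-m)$. If $\Delta>c_0$, then $\hat\mu=Y$. All claims then hold with $H=0$, because $\nn{\epsilon}\le\sigma(1+\sqrt{24\log n/n})\le C\sigma\Delta$ with the stated probability. From now on let $\Delta\le c_0$, and put $\gamma:=40\delta^2\Delta$.

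\medskip
\noindent\underline{Part 1: the event $\mathcal E$.}
The deterministic interval $I:=[\sigma/n^4,2n^3\sigma]$ contains at most $n^2$ points of $\G$. For each $s\in\G\cap I$ put
\[
\omega:=\sqrt{\sigma^2+s^2},\quad a:=\frac s\omega,\quad b:=\frac\sigma\omega,\quad\xi:=b\frac\epsilon\sigma+aZ,\quad V:=bZ-a\frac\epsilon\sigma .
\]
Then $\xi$ and $V$ are independent standard Gaussian vectors, and
\begin{equation}\label{rot}
W_s=\mu+\omega\xi,\qquad Z=a\xi+bV,\qquad\epsilon=\sigma(b\xi-aV).
\end{equation}
Define $\mathcal U_s'$ like $\mathcal U_s$, with $I$ in place of $J$. It has at most $n^4NK$ elements. It is a function of $(\xi,Z_1,\dots,Z_K)$, and these are independent of $V$. Given these vectors, each inequality for $V$ in \eqref{good} fails with probability at most $2e^{-n\gamma^2/2}=2(nN)^{-800/\delta}$. By a union bound and \eqref{chi}, the following holds with probability at least $1-n^{-13}$:
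\begin{itemize}
\item[(a)] $\big|\nn{\epsilon}/\sigma-1\big|\le\gamma$, and \eqref{good} holds for $\mathcal U_s'$ for all $s\in\G\cap I$.
\end{itemize}
Put $\rho_0:=\rho(\tau_0)$, and let $F_k$ attain this accuracy. Note that
\begin{equation}\label{rho0}
\rho_0^2\le\sigma^2\min(x,\,1-\delta/2).
\end{equation}
For $s\le s_0$ we have $\delta\sigma^2/8\le\tau_0^2-\omega^2\le\delta\sigma^2/2$ and $\omega^2\le17\sigma^2/16$. So Lemma~\ref{boost} applies to $A:=\{y:\nn{F_k(y,\tau_0)-\mu}\le\rho_0\}$. With probability at least $1-2n^{-13}$ we obtain:
\begin{itemize}
\item[(b)] for every $s\in\G\cap I$ with $s\le s_0$ there are $t\in\G\cap[s_0,2\sigma]$ and $i\le K$ with $W_s+tZ_i\in A$.
\end{itemize}
Let $\mathcal E$ be the event that (a), (b) and $\bar s\ge s_0$ hold. By Lemma~\ref{scale} it has probability at least $1-n^{-12}$, and on it $s_0\le\bar s\le2n^2\sigma$. Hence $[s_0,2\sigma]\subset J\subset I$. Thus $\mathcal U_s\subset\mathcal U_s'$, and the fit found in (b) occurs in \eqref{dict}. In Parts 2 and 3 we work on $\mathcal E$.

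\medskip
\noindent\underline{Part 2: the direction.}
Let $s\in\G\cap J$ with $s\le s_0$, and put $\theta_s:=\arcsin(\rho_0/\omega)$. By \eqref{rho0}, $\cos\theta_s\ge\sqrt{\delta/2}$. By (b), one of the vectors \eqref{dict} lies within distance $\rho_0$ of $\omega\xi$. Moreover,
\[
\frac{\rho_0}{\omega\nn{\xi}}\le\sin\theta_s+2\gamma\le\sqrt{1-\delta/4}.
\]
So this vector is nonzero, and its direction $u_s\in\mathcal U_s$ makes an acute angle with $\xi$ that satisfies
\begin{equation}\label{angle}
\theta(u_s)\le\arcsin(\sin\theta_s+2\gamma)\le\theta_s+4\gamma/\sqrt\delta .
\end{equation}
At $s=s_0$ we have $\delta/10\le a^2\le\delta/8$. Lemma~\ref{geom} and \eqref{angle} give
\[
T_{s_0}\ge\delta/\sqrt{20}-5\gamma\ge\delta/5 .
\]
Therefore Step 3 selects some $s\le s_0$. We fix this $s$ and write $\hat\theta:=\theta(\hat u_s)$. Lemma~\ref{geom} shows first that $a\ge T_s-3\gamma\ge\delta/6$, and then, with \eqref{angle}, that $\hat\theta\le\theta_s+28\gamma/\delta$. It follows that $\cos\hat\theta\ge\sqrt\delta/2$. The derivative of the tangent is thus at most $4/\delta$ on $[0,\hat\theta]$, and
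\begin{equation}\label{tan}
\omega\tan\hat\theta\le\omega\tan\theta_s+C\sigma\Delta=\frac{\rho_0}{\sqrt{1-\rho_0^2/\omega^2}}+C\sigma\Delta\le\sigma\sqrt{\frac x{1-x}}+C\sigma\Delta .
\end{equation}

\noindent\underline{Part 3: the length.}
Put $r:=a\cos\hat\theta/T_s$ and $h:=-\omega\hat u_s^\perp/\cos\hat\theta$. Then $\nn{h}=\omega\tan\hat\theta\le2\omega/\sqrt\delta$, and $|r-1|\le15\gamma/\delta$ by Lemma~\ref{geom}. By \eqref{rot},
\[
\hat\mu-\mu=\omega\xi-\frac{\omega a}{T_s}\hat u_s=\omega\left(\nn{\xi}-r\right)\frac{\xi}{\nn{\xi}}+rh .
\]
Hence $\nn{\hat\mu-\mu-h}\le C\sigma\Delta$. Since $h\perp\xi$, equations \eqref{rot} and \eqref{good} give
\[
|\ip{\epsilon}{h}|=\sigma a\,|\ip{V}{h}|\le\sigma\gamma\nn{h}.
\]
So $\epsilon$ is within distance $\sigma\gamma$ of a vector $\epsilon'\perp h$, and $|\nn{\epsilon'}-\sigma|\le2\sigma\gamma$. Let $H:=\min\{\nn{h},\sigma\sqrt{x/(1-x)}\}$. By \eqref{tan} it differs from $\nn{h}$ by at most $C\sigma\Delta$. Pythagoras' theorem for $c_1\epsilon'+c_2h$ now proves \eqref{pyth}.

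\medskip
\noindent\underline{Part 4: the expectation.}
By Step 3 and Lemma~\ref{scale} we always have
\[
\nn{\hat\mu-Y}\le\left(\sigma+n^2\nn{\epsilon}\right)\left(\nn{Z}+5/\delta\right).
\]
Consequently
\begin{equation}\label{crude}
\left(\E\left[\nn{\hat\mu-Y}+\nn{\epsilon}\right]^4\right)^{1/4}\le C\sigma n^2/\delta .
\end{equation}
By H\"older's inequality, the complement of $\mathcal E$ adds at most $C\sigma n^2\delta^{-1}n^{-3}\le C\sigma\Delta$ to the root mean squared error.
\end{proof}

Theorem~\ref{main} converts oracle inequalities for a known noise level into pivotal ones.

\begin{corollary}\label{transfer}
Suppose that for some $k$, some $B,D\ge0$ and every $\tau\ge\sigma$,
\begin{equation}\label{known}
\nn{F_k(\mu+\tau\zeta,\tau)-\mu}^2\le B+\tau^2D
\end{equation}
with probability at least $1/n$, and that $B/\sigma^2+D\le1-\delta$. Put $R:=B+(1+\delta)\sigma^2D$. Then, with probability at least $1-n^{-12}$,
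\[
\nn{\hat\mu-\mu}\le\sqrt{\frac{R}{1-R/\sigma^2}}+C\sigma\Delta .
\]
\end{corollary}

\begin{proof}
Assumption I holds and $x\le R/\sigma^2<1$. Take $m=0$ in \eqref{oracle}.
\end{proof}

\noindent\textbf{On the role of $m$:}\\
Taking $(c_1,c_2)=(1,-1)$ in \eqref{pyth} shows that $\hat\sigma:=\nn{Y-\hat\mu}$ is close to $v:=\sqrt{\sigma^2+H^2}$. The best weight is given by $1-m=\sigma^2/v^2$, and this one number is all for which $\sigma$ would be needed. So any estimate of $\sigma$ can be plugged in, and its error enters the squared loss quadratically, even if the $F_k$ are discontinuous.

\begin{corollary}\label{plug}
In the setting of Theorem~\ref{main}, let $\tilde\sigma\ge0$ depend on the data in any way. Define $1-\hat m:=\min(1,\tilde\sigma^2/\hat\sigma^2)$, with $\hat m:=0$ if $\hat\sigma=0$. Then on $\mathcal E$
\[
\nn{\hat\mu_{\hat m}-\mu}\le\sigma\sqrt{x+(\tilde\sigma^2/\sigma^2-1)^2}+C\sigma\Delta .
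\]
\end{corollary}

\begin{proof}
We always have $\nn{\hat\mu_{\hat m}-Y}\le\tilde\sigma\le\sigma+\sigma|\tilde\sigma^2/\sigma^2-1|$. This settles the case where $\Delta$ exceeds a small absolute constant. Otherwise $|\hat\sigma-v|\le C\sigma\Delta\le v/2$. Put $1-m:=\min(1,\tilde\sigma^2/v^2)$. Then $|\hat m-m|\le2|\log(\hat\sigma/v)|$, so that $\nn{\hat\mu_{\hat m}-\hat\mu_m}=|\hat m-m|\hat\sigma\le C\sigma\Delta$. Now use \eqref{pyth} together with
\[
m^2\sigma^2+(1-m)^2H^2=\frac{\sigma^2H^2}{v^2}+v^2\left(1-m-\frac{\sigma^2}{v^2}\right)^2\le\sigma^2x+\frac{(\tilde\sigma^2-\sigma^2)^2}{\sigma^2}.\qedhere
\]
\end{proof}

\section{Examples}\label{s4}

When $\mu=X\beta^0$, projecting $\hat\mu_m$ onto the column space of $X$ gives a fit $X\tilde\beta$ whose error is no larger. The bounds below therefore also hold for such a coefficient vector.

\subsection*{Arbitrary Norms}

For the estimators \eqref{pls}, Assumption I only has to be checked at $\tau=\sigma$. The reason is a standard monotonicity property of proximal maps; see \citet{oh} for related results.

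\begin{lemma}\label{mono}
For $F$ as in \eqref{pls} and any $\mu,z\in\R^n$, the function $\tau\mapsto\nn{F(\mu+\tau z,\tau)-\mu}/\tau$ is nonincreasing.
\end{lemma}

\begin{proof}
Put $e_\tau:=(F(\mu+\tau z,\tau)-\mu)/\tau$. The optimality conditions say that $X^T(z-e_\tau)/n$ is a subgradient of $\lambda\Omega$ at the solution. Let $\tau>\sigma$. Since subdifferentials are monotone, $\ip{e_\sigma-e_\tau}{\tau e_\tau-\sigma e_\sigma}\ge0$. Expanding and using the Cauchy--Schwarz inequality gives
\[
\left(\nn{e_\tau}-\nn{e_\sigma}\right)\left(\tau\nn{e_\tau}-\sigma\nn{e_\sigma}\right)\le0 .
\]
This excludes $\nn{e_\tau}>\nn{e_\sigma}$.
\end{proof}

Take any design and any $N$ pairs $(\Omega_k,\lambda_k)$, and put $R:=\frac n{n-1}\min_k\mathcal R(F_k;\mu,\sigma)$. If $R\le(1-\delta)\sigma^2$, then \eqref{markov}, Lemma~\ref{mono} and Theorem~\ref{main} give
\[
\left(\E\nn{\hat\mu-\mu}^2\right)^{1/2}\le\sqrt{\frac{(1+\delta)R}{1-(1+\delta)R/\sigma^2}}+C\sigma\Delta .
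\]
Here the benchmark is the actual risk at the given $\mu$, rather than an upper bound for it.

\subsection*{Weakly Decomposable Norms}

Following \citet{vdg} and \citet{svdg}, suppose that $\Omega(d)\ge\Omega(d_S)+\Omega^{S^c}(d_{S^c})$ for a set $S$ and a norm $\Omega^{S^c}$. Let $\Gamma=\Gamma_\Omega(3,S)$ be the smallest constant such that $\Omega(d_S)\le\Gamma\nn{Xd}$ whenever $\Omega^{S^c}(d_{S^c})\le3\Omega(d_S)$. Choose $\lambda$ so that, with probability at least $1/2$,
\[
\ip{\zeta}{Xd}\le\tfrac\lambda2\left(\Omega(d_S)+\Omega^{S^c}(d_{S^c})\right)\qquad\text{for all }d .
\]
Let $\beta$ be supported on $S$, let $\hat\beta$ solve \eqref{pls} for $y=\mu+\tau\zeta$, and put $d:=\hat\beta-\beta$. On this event the optimality conditions give
\[
2\ip{X\hat\beta-\mu}{Xd}\le\tau\lambda\left(3\Omega(d_S)-\Omega^{S^c}(d_{S^c})\right)\le3\tau\lambda\Gamma\nn{Xd}.
\]
The left-hand side equals $\nn{X\hat\beta-\mu}^2-\nn{X\beta-\mu}^2+\nn{Xd}^2$. This is the argument of \citet{vdg}, and it yields \eqref{known} with
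\[
B=\nn{X(\beta-\beta^0)}^2,\qquad D=\tfrac94\lambda^2\Gamma_\Omega^2(3,S).
\]
So Corollary~\ref{transfer} applies as soon as $B+\sigma^2D\le(1-\delta)\sigma^2$, with no restriction on $\Omega(\beta^0)$. It applies in the same way to any bound of the form \eqref{known} for a nonconvex penalty, a greedy algorithm or a Bayes rule.

\subsection*{Minimax Estimators}

Let $\Theta\subset\R^n$ be nonempty and star-shaped, meaning that $t\Theta\subset\Theta$ for $0\le t\le1$. Define
\[
\M(\Theta):=\inf_G\sup_{\mu\in\Theta}\E\nn{G(\mu+\zeta)-\mu}^2,\qquad
\Mp(\Theta):=\inf_{\tilde\mu\text{ pivotal}}\ \sup_{\sigma>0,\ \mu\in\sigma\Theta}\frac{\E\nn{\tilde\mu-\mu}^2}{\sigma^2}.
\]
These are the normalized minimax risks with known and unknown noise level. Clearly $\M\le\Mp\le1$.

\begin{corollary}\label{star}
For every star-shaped $\Theta$ and every $0<\delta\le1/2$,
\[
\sqrt{\Mp(\Theta)}\le(1+\delta)\sqrt{\M(\Theta)}+C\sqrt{\frac{\log n}{\delta^5n}} .
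\]
\end{corollary}

\begin{proof}
Choose $G$ with maximal risk at most $\M+1/n$, and put $F(y,\tau):=\tau G(y/\tau)$. If $\mu\in\sigma\Theta$ and $\tau\ge\sigma$, then $\mu/\tau\in\Theta$. By \eqref{markov}, $\rho(\tau)^2\le x_0\tau^2$ with $x_0:=\M+4/n$. If $x_0>1-\delta$, use $Y$, whose normalized risk is $1\le(1+2\delta)x_0$. Otherwise use $\hat\mu_m$ with $m:=(1+\delta)x_0$. Then $x\le m$, so $\Psi_m(x)\le\Psi_m(m)=m$.
\end{proof}

For sparse regression take $\Theta_k:=\{X\beta:\beta\text{ has at most }k\text{ nonzero entries}\}$ for $k\le n$, and build $F_k$ as in this proof. Theorem~\ref{main} with $m=0$ and $\delta=1/\log n$ gives a single pivotal estimator with
\[
\sup_{\sigma>0,\ \mu\in\Theta_k}\frac{\E\nn{\hat\mu-\mu}^2}{\sigma^2}\le(1+o(1))\frac{\M(\Theta_k)}{1-\M(\Theta_k)} .
\]
For fixed $c>0$, this holds uniformly over all designs and all $k$ with $\log^7n/n\le\M(\Theta_k)\le1-c$. The benchmark is the exact minimax risk of the design at hand.

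\section{Comparison between Known and Unknown Noise Level}\label{s5}

We first show that the curves $\Psi_m$ are unavoidable. The obstruction arises around every signal distribution, as soon as a dense Gaussian perturbation of the signal is allowed. The computation is closely related to the one in \citet{unsure}.

\begin{theorem}\label{lower}
Let $\pi$ be any distribution on $\R^n$ and let $\sigma_0>0$. For $0<\sigma\le\sigma_0$, draw $\mu$ from $\pi_\sigma:=\pi*\mathcal N(0,(\sigma_0^2-\sigma^2)I_n)$ in model \eqref{model}, and let $\sigma^2x_\sigma$ be the Bayes risk. For every pivotal estimator $\tilde\mu$ there is an $m\in[0,1]$ such that
\[
\E\nn{\tilde\mu-\mu}^2\ge\sigma^2\Psi_m(x_\sigma)\qquad\text{for all }0<\sigma\le\sigma_0,
\]
where the expectation includes $\mu\sim\pi_\sigma$.
\end{theorem}

\begin{proof}
The density $g$ of $Y$ does not depend on $\sigma$. Put $L:=-\nabla\log g(Y)$ and $\mathcal I:=\E\nn{L}^2$. Tweedie's formula gives $\E[\epsilon\mid Y]=\sigma^2L$. Hence $0<\mathcal I\le\sigma_0^{-2}$ and $x_\sigma=1-\sigma^2\mathcal I$.

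Let $\tilde\epsilon:=Y-\tilde\mu$. The law of $(Y,\tilde\epsilon)$ does not depend on $\sigma$ either. We may assume that $\tilde\epsilon$ is square integrable, since otherwise all risks are infinite. With $c:=\E\ip{L}{\tilde\epsilon}$, the Cauchy--Schwarz inequality yields
\[
\E\nn{\tilde\mu-\mu}^2=\sigma^2-2\sigma^2c+\E\nn{\tilde\epsilon}^2\ge\sigma^2\left(1-2c+\frac{c^2}{1-x_\sigma}\right)=\sigma^2\Psi_{1-c}(x_\sigma).
\]
By the second formula in \eqref{psi}, moving $1-c$ to the nearest point of $[0,1]$ can only decrease the right-hand side.
\end{proof}

Together with Theorem~\ref{main}, this determines all general guarantees. Let
\[
\kappa_F(\mu,\sigma):=\sup_{\tau\ge\sigma}\mathcal R(F;\mu,\tau)/\tau^2 .
\]

\begin{definition}
A continuous function $\psi:[0,1)\to[0,\infty)$ is called attainable if, for every sequence of estimators $F_n$ on $\R^n$, there are pivotal estimators $\tilde\mu_n$ such that for all $x\in[0,1)$
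\[
\limsup_{n\to\infty}\ \sup_{(\mu,\sigma):\ \kappa_{F_n}(\mu,\sigma)\le x}\frac{\E\nn{\tilde\mu_n-\mu}^2}{\sigma^2}\le\psi(x).
\]
\end{definition}

\begin{theorem}\label{char}
A continuous function $\psi$ is attainable if and only if $\psi\ge\Psi_m$ for some $m\in[0,1]$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{main} with $N=1$ and $\delta=1/\log n$, so that $\Delta\to0$. If $\kappa_{F_n}\le x<1$, then by \eqref{markov} Assumption I holds for large $n$. The normalized risk of $\hat\mu_m$ is then at most $\Psi_m\big((1+\delta)\frac n{n-1}x\big)+o(1)$. So $\Psi_m$ is attainable.

Conversely, let $\psi$ be attainable. Take the estimator of \citet{js}, $F_n(y,\tau):=(1-(n-2)\tau^2/\nt{y}^2)y$. Its risk is $\tau^2-\tau^4(n-2)^2n^{-1}\E\nt{\mu+\tau\zeta}^{-2}$. By Jensen's inequality,
\begin{equation}\label{js}
\kappa_{F_n}(\mu,\sigma)\le\frac{\nn{\mu}^2}{\sigma^2+\nn{\mu}^2}+\frac4n .
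\end{equation}
Project the corresponding $\tilde\mu_n$ onto the ball $\{\nn{\cdot}\le2\}$. This does not increase its error when $\nn{\mu}\le2$. Apply Theorem~\ref{lower} to the projected estimator, with $\pi$ the point mass at zero and $\sigma_0=1$. Then $x_\sigma=1-\sigma^2$. We obtain numbers $m_n$, which converge to some $m$ along a subsequence.

Fix $0\le x<x'<1$ and put $\sigma^2:=1-x$. Under $\pi_\sigma$ we have $\nn{\mu}^2\to x$ in probability. By \eqref{js}, the prior probability that $\kappa_{F_n}(\mu,\sigma)\le x'$ and $\nn{\mu}\le2$ tends to one. The other $\mu$ contribute $o(1)$ to the Bayes risk, because the loss is at most $(2+\nn{\mu})^2$, which is uniformly integrable. Hence $\Psi_m(x)\le\psi(x')$. Let $x'\downarrow x$.
\end{proof}

Thus $x/(1-x)$ is the smallest attainable function that vanishes at zero. An attainable function can satisfy $\psi(x)=x$ at any one prescribed point, but never at two.

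A minimax problem involves only one such point. For cones we can also remove the logarithmic term of Corollary~\ref{star}.

\begin{theorem}\label{cones}
Let $\mathcal C_n$ be the family of all sets $\Theta\subset\R^n$ that contain a nonzero vector and satisfy $t\Theta\subset\Theta$ for all $t\ge0$. Then
\[
\lim_{n\to\infty}\ \sup_{\Theta\in\mathcal C_n}\frac{\Mp(\Theta)}{\M(\Theta)}=1 .
\]
\end{theorem}

\begin{proof}
Corollary~\ref{star} with $\delta=(\log n)^{-1/10}$ covers the cones with $n\M>\log^2n$. So let $n\M\le\log^2n$. We also have $n\M\ge1$, since $\Theta$ contains a half-line and a nonnegative normal mean has minimax risk one. In this range we will simulate an observation with a known noise level.

Fix $0<\eta<1$. Choose $G$ with maximal risk at most $(1+\eta)\M$, and put $F(y,\tau):=\tau G(y/\tau)$. Let $\mu\in\Theta$ and let $n$ be large. We write $\ell$ for quantities bounded by $C_\eta(\log n)^C$. An event is called \emph{likely} if it has probability at least $1-\ell/\sqrt n$. All bounds are uniform in $\Theta$, $\mu$ and $\sigma$.

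\medskip
\noindent\underline{Part 1: estimating $S:=\nn{\epsilon}$.}
Apply Theorem~\ref{main} to $F$ with $\delta=1/2$. On $\mathcal E$ we get $\nt{\hat\mu-\mu}\le C\sigma\log n$ and $\sigma/2\le\hat\sigma\le2\sigma$. For each $r\in2^{\mathbb Z}$ fix a maximal subset $\mathcal A_r\subset\Theta$ whose points have Euclidean distances at least $r\log^2n$. Choose $r$ with $r\le\hat\sigma<2r$, and let $\check\mu$ be a point of $\mathcal A_r$ closest to $\hat\mu$. (If $\hat\sigma=0$, we output $Y$.) On $\mathcal E$, $r$ is one of the three powers of two in $(\sigma/4,2\sigma]$, and $\nt{\check\mu-\mu}\le C\sigma\log^2n$.

For each of these three values, rounding $F(\cdot,\sigma)$ to $\mathcal A_r$ recovers any mean in $\mathcal A_r$ with probability at least $1/2$, by Markov's inequality. Points within distance $C\sigma\log^2n$ of $\mu$ have pairwise Kullback--Leibler divergences at most $C\log^4n$. By Fano's inequality, $\mathcal A_r$ has at most $\exp(C\log^4n)$ such points. A union bound shows that $|\epsilon^T(\check\mu-\mu)|\le\sigma^2\ell$ is likely. So, with $\hat S:=\nn{Y-\check\mu}$, it is likely that
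\begin{equation}\label{shat}
|\hat S^2-S^2|\le\sigma^2\ell/n .
\end{equation}

\noindent\underline{Part 2: the simulation.}
Draw $U$ uniform on $[0,1]$, $nQ^2\sim\chi_n^2$ and $Z'\sim\mathcal N(0,I_n)$, independently of each other and of everything else. Let $g(v)$ be the smallest number of the form $(1+\eta)^{j+U}$, $j\in\mathbb Z$, that is at least $(1+\eta)v$. Define
\[
\hat\tau:=g(\hat S),\qquad\hat t^{\,2}:=\big(\hat\tau^2-\hat S^2+\hat S^2(Q^2-1)\big)_+,\qquad Y':=Y+\hat tZ'.
\]
For the analysis put $\tau:=g(\sigma)$, $t^2:=(\tau^2-S^2+\sigma^2(Q^2-1))_+$ and $t_1^2:=\tau^2-\sigma^2$. Given $U$, the vector $\epsilon^*:=\sigma Q\epsilon/S+t_1Z'$ has exactly the law $\mathcal N(0,\tau^2I_n)$. We claim that $(\hat\tau,Y')$ and $(\tau,\mu+\epsilon^*)$ have total variation distance at most $\ell/\sqrt n$.

It is likely that $|S/\sigma-1|+|Q-1|\le\ell/\sqrt n$. By \eqref{shat} and the random offset $U$, it is then also likely that $\hat\tau=\tau$, $t^2\ge\eta\sigma^2$ and $|\hat t^{\,2}-t^2|\le\sigma^2\ell/n$. Condition on everything except $Z'$. By Pinsker's inequality, replacing $\hat t$ by $t$ changes the law of $Y'$ by at most $C\sqrt n\,|\hat t^{\,2}/t^2-1|\le\ell/\sqrt n$.

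It remains to compare $\epsilon+tZ'$ with $\epsilon^*$. Given $(U,S,Q)$ both are spherically symmetric, so it suffices to compare their squared lengths. These have the laws of
\[
(\sqrt n\,S+tz)^2+t^2\chi\qquad\text{and}\qquad(\sqrt n\,\sigma Q+t_1z)^2+t_1^2\chi,
\]
with independent $z\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{n-1}$. Condition also on $z$. It is likely that $|z|\le\log n$ and $S^2+t^2=\sigma^2Q^2+t_1^2$. The two means then differ by at most $\sigma^2\ell$. The two standard deviations are at least $\eta\sigma^2\sqrt n$, and their ratio is within $\ell/\sqrt n$ of one. Finally, the standardized $\chi$ is within total variation distance $C/\sqrt n$ of $\mathcal N(0,1)$ (\citet{np}, Chapter 5). Comparing the two normal laws proves the claim.

\medskip
\noindent\underline{Part 3: the estimator.}
Let $\tilde\mu$ be the projection of $F(Y',\hat\tau)$ onto the Euclidean ball with centre $\hat\mu$ and radius $\hat\sigma\log^2n$. It is pivotal. On $\mathcal E$ the ball contains $\mu$, so
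\[
\nt{\tilde\mu-\mu}^2\le\min\left\{\nt{F(Y',\hat\tau)-\mu}^2,\ 16\sigma^2\log^4n\right\}.
\]
We have $\tau\le(1+\eta)^2\sigma$ and $\mu/\tau\in\Theta$. By Part 2, the right-hand side has expectation at most $(1+\eta)^5\sigma^2n\M+\sigma^2\ell/\sqrt n$. By \eqref{crude}, the $L^4$-norm of $\nt{\tilde\mu-\mu}$ is at most $C\sigma n^{5/2}$. So the complement of $\mathcal E$ contributes at most $C\sigma^2n^5n^{-6}$. As $n\M\ge1$, we conclude that $\Mp/\M\le(1+\eta)^5+\ell/\sqrt n$. Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

\section{Discussion}

Under Gaussian errors, the possibility of pivotal prediction does not depend on the shape of a penalty. It is enough to have an estimator that improves on the raw data at the true noise level and above. The cost has a geometric meaning. If the residual makes an angle $\theta$ with the noise, then knowledge of $\sigma$ allows an error of about $\sigma\sin\theta$, and our estimator with $m=0$ achieves about $\sigma\tan\theta$. Theorem~\ref{char} shows that nothing better can be promised in general. Corollary~\ref{plug} shows that the difference disappears, on the scale $\sigma$, whenever the noise level can be estimated consistently.

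Square root regularization keeps several advantages. It is one convex program, and the inequalities of \citet{svdg} also cover non-Gaussian errors and the estimation of $\beta^0$. Our results concern prediction only, and the output need not be sparse. Step 1 uses exact Gaussian probabilities on an infinite grid, and Step 2 makes $Nn^{O(1/\delta)}$ calls to the given estimators. We also do not claim that the dependence of the remainder in \eqref{oracle} on $\delta$ and $\log n$ is optimal. Finding a practical procedure with the same guarantee remains open.

\end{document}
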